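# Playing repeated games when some players lack randomness: an $n^{2/3}$ law under cheap talk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much entropy a given set $T$ of players needs in a Nash equilibrium of a normal-form game repeated $n$ times. Arthaud (2023) proved a 0–1 law when $T$ contains every player, and in two-player games: the answer is $O(1)$ or $\Theta(n)$. The general case was left open. We show that the law fails there. In one four-player game a player needs $\Theta(n^{2/3})$ entropy, and for every rational $\beta\in(0,2/3)$ there is a four-player game where a player needs $\Theta(n^\beta\log n)$.

We also show that $2/3$ is a universal threshold for games with cheap talk, in which every action carries a payoff-irrelevant bit. In every such game, including our examples, every set $T$ needs either $O(n^{2/3})$ or $\Theta(n)$ entropy. For these games we determine from the stage game which case holds, the constant in the linear case, and the achievable payoffs. The same characterizations hold for almost every game without cheap talk. The 0–1 law survives in almost every game, and in all three-player games with cheap talk.

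## 1 Introduction

Equilibrium play may require randomness, and a long interaction may require a lot of it. Budinich and Fortnow [BF11] showed that each player needs $n$ random bits in $n$ rounds of matching pennies. Hubáček, Naor and Ullman [HNU16] found a large class of games where a constant amount is enough. Arthaud [Art23] then showed that nothing lies in between: the players together need either $O(1)$ or $\Omega(n)$ entropy.

This law adds up the entropy of all players. Access to randomness, however, is a property of an individual player, and one who has little may face others who have plenty. For a proper subset of three or more players, [Art23] gives a necessary condition and a sufficient condition for constant entropy, which do not match. Its Questions 2–4 therefore leave the following open.

**Question 1.** When can a given set of players play an equilibrium with sublinear entropy, and with which payoffs?

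**Question 2.** Which sublinear growth rates are possible?

**Question 3.** When linear entropy is needed, how many bits per round?

### 1.1 Our results

Let $H_T(n)$ be the least entropy that the players in $T$ need in a Nash equilibrium of the $n$-round game. As in [HNU16, Art23], entropy is measured along the worst history.

A game has *cheap talk* if each action comes with a bit that does not affect payoffs. This is an ordinary normal-form game with every action listed twice. It has no outside source of randomness, and any entropy spent on the bits is counted. We answer the three questions for these games. Our main result is a gap that replaces the 0–1 law.

**Theorem 1.1** (Informal version of Theorem 4.1). *Let $G$ have cheap talk and let $T$ be any set of players. There is an explicit convex set $Q_T$, defined from the stage game, such that $H_T(n)=O(n^{2/3})$ if $Q_T\neq\emptyset$ and $H_T(n)=\Theta(n)$ otherwise. The limit payoffs of equilibria in which $T$ uses sublinear entropy are exactly the points of $Q_T$.*

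The exponent is optimal, and there is no other gap between exponents.

**Theorem 1.2** (Informal version of Theorem 5.1). *There is a four-player game with cheap talk and integer payoffs in which one player needs $\Theta(n^{2/3})$ entropy. For each rational $\beta\in(0,2/3)$, there is such a game in which one player needs $\Theta(n^\beta\log n)$.*

The growth exponents of games with cheap talk thus form a set whose closure is
$$[0,2/3]\cup\{1\}.$$
Among these games, intermediate growth requires four players (Proposition 4.3).

**Linear rates.** For games with cheap talk, Theorem 3.1 describes the whole tradeoff between payoffs and the entropy rates of the individual players. In particular it gives $\lim H_T(n)/n$.

**Games without cheap talk.** Our necessary conditions hold in every game. Our constructions use one property, called liquidity (Definition 2.3). All games with cheap talk have it, and so do almost all other games. We do not know whether the gap holds in every game that is not liquid.

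**Roadmap.** Section 2 sets up the definitions. Sections 3, 4 and 5 state the results on linear, sublinear and intermediate rates. All proofs are in the appendices.

### 1.2 Our techniques: paying players to mix

Some players receive exactly their minmax in every equilibrium of every repetition. We call them *pinned*. They can never be rewarded, so they must best respond in every round. For a pinned player in $T$ to have a pure best response, other players may have to mix between actions of unequal value. Those players must be compensated later, which creates a vector of debts. Settling the debts can cost $T$ entropy in proportion to their size. The problem is to keep the debts small on *every* path of play.

Suppose the debt points in direction $\lambda$. Compensation orthogonal to $\lambda$ does no harm to first order. But if $\lambda$ makes a small angle $\vartheta$ with the axis of a player who mixes, such compensation has size $1/\vartheta$. Treating $\lambda$ as if it lay on the axis instead loses about $\vartheta$ per round. We balance the two with a potential that has a logarithmic term around each axis. It measures the debt up to an error $O(\rho^2)$ and grows by $O(1/\rho)$ per round. Taking $\rho=n^{1/3}$ gives the upper bound.

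For the lower bound we build a game where this conflict cannot be avoided. Given any equilibrium, we follow the ratio between an exponential function of one player's continuation payoff and an affine function of another's. Along a suitable path this ratio rises in every round that uses no entropy. Its total rise is bounded in terms of the entropy used.

### 1.3 Further related work

**Finitely repeated games.** Rewarding players in a final phase goes back to Benoît and Krishna [BK87]. Our procedure for finding the pinned players adapts the recursive conditions of Smith [Smi95] and González-Díaz [Gon06]. Adjusting continuation payoffs to make a mixing player indifferent is due to Fudenberg and Maskin [FM86]. Our equilibria keep the two-phase shape used in [Art23], which also introduced the $T$-pure minmax.

**Long-run and short-run players.** Pinned players behave like the short-run players of Fudenberg, Kreps and Maskin [FKM90]. Our score (Definition 2.5) is that of Fudenberg and Levine [FL94], with transfers confined to a subspace. Hörner and Renault [HR23] bring related recursive methods to finite horizons. Hörner and Takahashi [HT16] find convergence exponents $1/2$ and $1/4$ for discounted equilibrium payoff sets. These works do not consider entropy.

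**Bounded entropy and approachability.** The cost in entropy of a punishment is the convexified value of Neyman and Okada [NO00]; see also [GV02]. We control debts by Blackwell's approachability [Bla56], in the dual form of [ABH11]. Handling large increments with a logarithmic regularizer is an idea from bandit optimization [AHR08]. The exponent $2/3$ also appears in approachability with partial monitoring [KP17], where it is a cost of exploration. Here all actions are observed.

## 2 Preliminaries

The stage game $G$ has players $A=\{1,\dots,m\}$, finite action sets $S_i$ with $|S_i|\ge2$, and payoffs $u:S=\prod_iS_i\to\mathbb R^m$. For a mixed profile $\alpha$ of $G$, write
$$\bar u_i(\alpha)=\max_{a\in S_i}u_i(a,\alpha_{-i}),\qquad d_i(a)=u_i(a,\alpha_{-i})-u_i(\alpha).$$
When $s\sim\alpha$, the variables $d_i(s_i)$ are independent with mean zero. The **minmax** of player $i$ is $\tilde v_i=\min_\alpha\bar u_i(\alpha)$. A profile is **$T$-pure** if no player in $T$ mixes. The **$T$-pure minmax** $v_{T,i}$ is the minimum of $\bar u_i$ over $T$-pure profiles.

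In the repeated game $G^n$, realized actions are observed and payoffs are summed. A strategy profile $\sigma$ maps each history $h$ to a mixed profile $\sigma(h)$. A history is **on-path** if it has positive probability. "Equilibrium" always means exact Nash equilibrium, and $E_n$ is the set of total equilibrium payoffs of $G^n$. Norms are Euclidean, and implicit constants never depend on the horizon.

**Definition 2.1** ([HNU16, Art23]). Let $\mathcal H(\alpha)\in\mathbb R^m$ list the base-2 entropies of $\alpha_1,\dots,\alpha_m$. The **entropy** of $\sigma$ for player $i$ is
$$\mathcal H_i(\sigma)=\max_{h\in S^{n-1}}\sum_{t=0}^{n-1}\mathcal H_i(\sigma(h_t)),$$
where $h_t$ is the prefix of length $t$. The **effective entropy** takes the maximum over on-path histories only. We let $H_T(n)$ be the infimum of $\sum_{i\in T}\mathcal H_i(\sigma)$ over equilibria of $G^n$.

We use some standard facts. Concatenating equilibria gives an equilibrium, so $E_n+E_{n'}\subseteq E_{n+n'}$. After an on-path history $h$ of length $t$, an equilibrium of $G^n$ continues as an equilibrium of $G^{n-t}$. Hence $H_T$ is nondecreasing, and the **continuation payoff** $x(h)$ is at least $(n-t)\tilde v$. Finally, players are indifferent between the actions they use: if $\alpha=\sigma(h)$ and $a\in\operatorname{supp}\alpha_i$, then
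$$x_i(h)=u_i(a,\alpha_{-i})+\mathbb E_\alpha[x_i(h\cdot s)\mid s_i=a].\tag{1}$$

### 2.1 Pinned players, liquidity and scores

**Definition 2.2.** For $P,Z\subseteq A$, let $M(P,Z)$ be the set of mixed profiles in which every player in $P$ best responds, and every player in $Z$ is indifferent between the actions in their support. Start from $P=Z=A$ and repeat the following simultaneous update until nothing changes:
$$P\leftarrow\{i\in P: u_i=\tilde v_i\text{ on }M(P,Z)\},\qquad Z\leftarrow\{i\in Z: u_i\text{ is constant on }M(P,Z)\}.$$
From now on $P\subseteq Z$ denote the final sets. Players in $P$ are **pinned**, and profiles in $M=M(P,Z)$ are **admissible**. Let $V$ be the affine hull of $u(M)$, and let $W=V-V$.

The set $M$ is compact and contains the equilibria of $G$. Coordinate $i$ vanishes on $W$ exactly when $i\in Z$. For $i\in P$, it equals $\tilde v_i$ on $V$.

**Definition 2.3.** $G$ is **liquid** if there is $c>0$ such that, for all large $K$, some $y\in E_K$ satisfies:

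- $y_i\ge K(\tilde v_i+c)$ for all $i\notin P$;
- if $P\ne\emptyset$, then $y+w\in E_K$ for all $w\in W$ with $|w|\le cK$.

$G$ has **cheap talk** if each $S_i$ has the form $S_i'\times\{0,1\}$ and payoffs do not depend on the bits.

The next proposition is proved in Appendix B.

**Proposition 2.4.** *Every game with cheap talk is liquid. For any fixed action sets, Lebesgue-almost every game is liquid and has $P=\emptyset$ or $P=A$.*

**Definition 2.5.** Let $e_i$ be the orthogonal projection on $W$ of the $i$-th unit vector. For $\lambda\in W$, let $I(\lambda)$ be the set of $i\notin Z$ such that $\lambda=c_ie_i$ for some $c_i\neq0$. The **score** of $\alpha\in M$ in direction $\lambda$ is
$$k(\alpha,\lambda)=\lambda\cdot u(\alpha)-b,\qquad b=\max\big(\{0\}\cup\{-c_id_i(a): i\in I(\lambda),\ a\in\operatorname{supp}\alpha_i\}\big).$$

So the score is $\lambda\cdot u(\alpha)$ unless $\lambda$ lies along a player's axis. In that case it is determined by the action in the support that is worst for $\lambda$. Profiles near $\alpha$ have supports containing that of $\alpha$, so $k(\cdot,\lambda)$ is upper semicontinuous.

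## 3 Linear rates

Let $\mathcal C$ be the set of pairs $(p,r)\in V\times\mathbb R_+^m$ such that, for all $\lambda\in W$, $\mu\in\mathbb R^m_+$ and $i\in A$,
$$\lambda\cdot p-\mu\cdot r\le\max_{\alpha\in M}\big[k(\alpha,\lambda)-\mu\cdot\mathcal H(\alpha)\big],\tag{2}$$
$$p_i+\mu\cdot r\ge\min_{\alpha}\big[\bar u_i(\alpha)+\mu\cdot\mathcal H(\alpha)\big].\tag{3}$$
Condition (2) concerns play on the path, and condition (3) concerns punishments. Appendix D proves that they describe the tradeoff between payoffs and entropy.

**Theorem 3.1.** *In any game, an equilibrium $\sigma$ of $G^n$ with total payoff $x$ satisfies $(x/n,\mathcal H(\sigma)/n)\in\mathcal C$.*

*If $G$ is liquid, then for every $(p,r)\in\mathcal C$ there are equilibria $\sigma_n$ of $G^n$ with total payoff $np+o(n)$ and $\mathcal H(\sigma_n)\le nr+o(n)$. Hence, for liquid $G$,*
$$\lim_{n\to\infty}\frac{H_T(n)}n=\inf_{(p,r)\in\mathcal C}\sum_{i\in T}r_i.$$

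## 4 Sublinear randomness

Let $Q_T$ be the set of $p\in V$ such that:

- $p_i\ge v_{T,i}$ for every player $i$;
- for every $\lambda\in W$, some $T$-pure $\alpha\in M$ has $k(\alpha,\lambda)\ge\lambda\cdot p$.

The proofs for this section are in Appendix E.

**Theorem 4.1.** *Let $T\subseteq A$.*

1. *In any game, every limit of average payoffs of equilibria in which $T$ uses $o(n)$ entropy lies in $Q_T$. If $Q_T=\emptyset$, then $H_T(n)=\Theta(n)$.*
2. *If $G$ is liquid and $p\in Q_T$, there are equilibria of $G^n$ with total payoff $np+O(n^{2/3})$ in which $T$ uses $O(n^{2/3})$ entropy.*

Applying this to singletons answers Question 2 of [Art23] for liquid games.

**Corollary 4.2.** *In a liquid game, every player needs $\Omega(n)$ entropy in every equilibrium if and only if $Q_{\{i\}}=\emptyset$ for all $i$.*

The sets $P$, $Z$ and $Q_T$ have first-order definitions over the reals. For rational payoffs, the Tarski–Seidenberg theorem therefore decides whether $Q_T$ is empty.

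**Where the 0–1 law survives.** Intermediate growth needs two pinned players and two dimensions of debt.

**Proposition 4.3.** *If $G$ is liquid, and $|P|\le1$ or $\dim W\le1$, then Theorem 4.1(2) holds with $O(1)$ in place of $O(n^{2/3})$. In particular, $H_T(n)$ is $O(1)$ or $\Theta(n)$ for every $T$ in almost every game, and in every three-player game with cheap talk.*

For almost every game the criterion is simple. If all equilibria of $G$ pay $\tilde v$, then $P=A$, and $Q_T\ne\emptyset$ exactly when one of them is $T$-pure. Otherwise $P=\emptyset$, and $Q_T$ is the set of $p\in\operatorname{conv}u(S)$ with $p\ge v_T$.

**Effective entropy.** The results of Sections 3 and 4 also hold for effective entropy, with $p\ge\tilde v$ in place of (3) and of $p\ge v_T$. Indeed, the proof of (2) uses only on-path histories, and ordinary minmax punishments cost no effective entropy.

## 5 Intermediate rates

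**The game $G_0$.** Player 3 chooses $a\in\{-1,0,1\}$. Player 4 chooses *in* or *out*. Player 2 chooses *work* or one side of a coin. Player 1 chooses *pass*, one side of a coin, or a *test*. A test is a function $f$ of the other players' actions, and the tests of $G_0$ are $a$, $-a$ and $\mathbf 1[\text{out}]$. The payoffs $(u_1,u_2)$ are:

| | work | coin |
|---|---|---|
| **pass** | $(0,0)$ | $(-1,0)$ |
| **test $f$** | $(f,-1)$ | $(-1,0)$ |
| **coin** | $(0,-1)$ | $(1,-1)$ if the sides match, else $(-1,1)$ |

The other two players receive
$$(u_3,u_4)=\begin{cases}(-1,0)&\text{if 4 is out,}\\(a,|a|-1)&\text{if 4 is in and 2 works,}\\(a,1)&\text{if 4 is in and 2 plays a coin.}\end{cases}$$
Every action also carries a cheap-talk bit.

Players 1 and 2 will turn out to be pinned. They must play matching pennies unless player 4 is in and $\mathbb Ea=0$. The condition $\mathbb Ea=0$ can be met by playing $a=0$, which costs player 4, or by mixing over $\pm1$, which requires compensating player 3.

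**The games $G_\gamma$.** Let $\gamma=J/J'\in(1,3)$, with $J,J'$ positive integers. We enlarge $G_0$ so that a little entropy buys a subsidy for players 3 and 4.

- A work action now carries bits $b_1,\dots,b_J$ and signs $\varsigma_3,\varsigma_4\in\{\pm1\}$. Set $b_0=1$. If 4 is in and 2 works, each player $i\in\{3,4\}$ receives an extra $\varsigma_i$.
- Player 3 also chooses two bits $o$ and $q$.
- The new tests are $\pm(b_l-o\,b_{l-1})$ for $1\le l\le J$, then $\pm(2q-b_J)$, and $\pm\varsigma_i-b_{J'}$ for $i\in\{3,4\}$.
- With every action, player 1 also chooses a bit $q'$ and player 2 also chooses a sign $\kappa$. Player 1 pays $\kappa(q-q')$ to player 2.

The following theorem is proved in Appendix F.

**Theorem 5.1.** *Let $T=\{1\}$. In $G_0$, $H_T(n)=\Theta(n^{2/3})$. In $G_\gamma$, $H_T(n)=\Theta(n^{1-\gamma/3}\log n)$. The same bounds hold for effective entropy.*

## References

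- [ABH11] J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. COLT, 2011.
- [AHR08] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. COLT, 2008.
- [Art23] F. Arthaud. Playing repeated games with sublinear randomness. arXiv, December 2023.
- [BF11] M. Budinich, L. Fortnow. Repeated matching pennies with limited randomness. EC, 2011.
- [BK87] J.-P. Benoît, V. Krishna. Nash equilibria of finitely repeated games. *Int. J. Game Theory* 16, 1987.
- [Bla56] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.
- [FKM90] D. Fudenberg, D. Kreps, E. Maskin. Repeated games with long-run and short-run players. *Rev. Econ. Stud.* 57, 1990.
- [FL94] D. Fudenberg, D. Levine. Efficiency and observability with long-run and short-run players. *J. Econ. Theory* 62, 1994.
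- [FM86] D. Fudenberg, E. Maskin. The folk theorem in repeated games with discounting or with incomplete information. *Econometrica* 54, 1986.
- [Gon06] J. González-Díaz. Finitely repeated games: a generalized Nash folk theorem. *Games Econ. Behav.* 55, 2006.
- [GV02] O. Gossner, N. Vieille. How to play with a biased coin? *Games Econ. Behav.* 41, 2002.
- [HNU16] P. Hubáček, M. Naor, J. Ullman. When can limited randomness be used in repeated games? *Theory Comput. Syst.* 59, 2016.
- [HR23] J. Hörner, J. Renault. A folk theorem for finitely repeated games with public monitoring. TSE Working Paper 1473, 2023.
- [HT16] J. Hörner, S. Takahashi. How fast do equilibrium payoff sets converge in repeated games? *J. Econ. Theory* 165, 2016.
- [KP17] J. Kwon, V. Perchet. Online learning and Blackwell approachability with partial monitoring: optimal convergence rates. AISTATS, 2017.
- [NO00] A. Neyman, D. Okada. Repeated games with bounded entropy. *Games Econ. Behav.* 30, 2000.
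- [Smi95] L. Smith. Necessary and sufficient conditions for the perfect finite horizon folk theorem. *Econometrica* 63, 1995.
- [Wil71] R. Wilson. Computing equilibria of N-person games. *SIAM J. Appl. Math.* 21, 1971.

## A Technical lemmas

A **booking** for $\alpha\in M$ is a map $g:\operatorname{supp}\alpha\to V$ such that
$$\mathbb E_\alpha[g_i(s)\mid s_i=a]=u_i(a,\alpha_{-i})\qquad\text{for all }i\text{ and }a\in\operatorname{supp}\alpha_i.$$
It is the amount deducted from the players' promised payoffs after outcome $s$. A **move** is a pair $(\alpha,g)$.

**Lemma A.1.** *In any game, let $h$ be an on-path history of length $t<n$ in an equilibrium $\sigma$ of $G^n$. Then $\sigma(h)\in M$ and $x(h)\in(n-t)V$. Moreover, $s\mapsto x(h)-x(h\cdot s)$ is a booking for $\sigma(h)$.*

*Proof.* Use backward induction, with $x=0$ at the end of the game. Let $\alpha=\sigma(h)$, and suppose $x(h\cdot s)\in(n-t-1)V$ for $s\in\operatorname{supp}\alpha$.

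For $i\in Z$, the value $x_i(h\cdot s)$ does not depend on $s$, so (1) makes $i$ indifferent on their support. For $i\in P$ this value is $(n-t-1)\tilde v_i$. Player $i$ can secure that much after any action, so $i$ best responds in $\alpha$. Thus $\alpha\in M$, and $x(h)=u(\alpha)+\mathbb E\,x(h\cdot s)\in(n-t)V$. The last claim follows from (1). ∎

**Lemma A.2.** *For $\alpha\in M$ and $\lambda\in W$, we have $k(\alpha,\lambda)=\max_g\min_{s\in\operatorname{supp}\alpha}\lambda\cdot g(s)$, where $g$ ranges over bookings. Some optimal booking depends on $s$ only through the numbers $d_i(s_i)$.*

*Proof.* Write $I=I(\lambda)$, and let $b$ be as in Definition 2.5. Every booking has $\mathbb E[\lambda\cdot g]=\lambda\cdot u(\alpha)$. For $i\in I$, it also has $\mathbb E[\lambda\cdot g\mid s_i=a]=\lambda\cdot u(\alpha)+c_id_i(a)$, because $g-u(\alpha)\in W$. So $\min_s\lambda\cdot g(s)\le k(\alpha,\lambda)$.

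Conversely, for each $i\notin Z\cup I$ there is $w^i\in W$ with $w^i_i=1$ and $\lambda\cdot w^i=0$. Set
$$g(s)=u(\alpha)+\sum_{i\notin Z\cup I}d_i(s_i)w^i+\varphi(s)\frac{\lambda}{|\lambda|^2},\qquad \varphi(s)=b\prod_{i\in I}\Big(1+\frac{c_id_i(s_i)}b\Big)-b.$$
If $b=0$ we omit the last term of $g$. In that case $d_i$ vanishes on the support for every $i\in I$.

By independence, $\mathbb E[\varphi\mid s_i=a]$ is $c_id_i(a)$ for $i\in I$ and $0$ otherwise. Also $\lambda_i/|\lambda|^2=1/c_i$ for $i\in I$. Hence $g$ is a booking. Every factor of the product is nonnegative, so $\lambda\cdot g\ge\lambda\cdot u(\alpha)-b$. ∎

The next fact is a form of the scheduling lemma of [Art23].

**Lemma A.3.** *For a probability vector $(\pi_1,\dots,\pi_l)$, there is a sequence in which each index $j$ occurs $t\pi_j+O(1)$ times among the first $t$ terms, for all $t$.*

*Proof.* Always take an index whose count is furthest below $t\pi_j$. These deficits sum to zero, so the largest is nonnegative. No deficit therefore falls below $-1$, and none exceeds $l$. ∎

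## B Liquid games proof

*Proof of Proposition 2.4.* Let $P^*$ be the set of players $i$ with $x_i=n\tilde v_i$ for all $n$ and all $x\in E_n$. Let $W^*$ be the span of $\bigcup_n(E_n-E_n)$, and let $Z^*$ be the set of coordinates that vanish on $W^*$. Lemma A.1 gives $P\subseteq P^*$, $W^*\subseteq W$ and $Z\subseteq Z^*$.

Fix an equilibrium $\alpha^*$ of $G$. By padding equilibria with rounds of $\alpha^*$, we find $n_0$ such that $E_{n_0}-E_{n_0}$ spans $W^*$, and each $i\notin P^*$ gets more than $n_0\tilde v_i$ at some point of $E_{n_0}$.

If $P^*=\emptyset$, then $P=\emptyset$. Concatenate one such equilibrium for each player, repeat the result, and pad with $\alpha^*$. This shows that $G$ is liquid.

**Cheap talk.** Suppose $G$ has cheap talk and $j\in P^*$. Any point of $\operatorname{conv}E_n$ is a mixture of $m+1$ points of $E_n$. Play the actions of $\alpha^*$ for $m$ rounds. Meanwhile, player $j$ uses the bits to announce an index, drawn with the weights of the mixture and independently of the actions. Then play the equilibrium with that index, where every bit string is read as some index. Player $j$ is indifferent between the indices, and nobody else can affect the draw. Hence
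$$m\,u(\alpha^*)+\operatorname{conv}E_n\subseteq E_{n+m}.$$

Take $y^\circ$ in the relative interior of $\operatorname{conv}E_{n_0}$. Then $y^\circ_i>n_0\tilde v_i$ for $i\notin P^*$. For $K=m+ln_0+l'$ with $0\le l'<n_0$, put $y=ly^\circ+(m+l')u(\alpha^*)$. Since $lE_{n_0}\subseteq E_{ln_0}$, these points satisfy Definition 2.3 with $P^*,W^*$ in place of $P,W$.

It remains to show that $P^*=P$ and $W^*=W$. Let $M^*=M(P^*,Z^*)$. For $i\notin Z^*$, fix $w^i\in W^*$ with $w^i_i=1$. Fix a large $K$ and the corresponding $y$. Given $\alpha\in M^*$, play $\alpha$ once. After $s\in\operatorname{supp}\alpha$, continue with an equilibrium of $G^K$ whose payoff is
$$y-\sum_{i\notin Z^*}d_i(s_i)w^i.$$
A player who leaves their support is held to their minmax instead.

Every action in the support of $\alpha_i$ then yields $u_i(\alpha)+y_i$. Leaving the support does not help a player in $P^*$, who already best responds, and it costs any other player at least $cK-O(1)$. So $u(\alpha)+y\in E_{K+1}$ for all $\alpha\in M^*$.

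It follows that $u(M^*)-u(M^*)\subseteq W^*$, and that $u_i=\tilde v_i$ on $M^*$ for $i\in P^*$. As long as the sets in Definition 2.2 contain $P^*$ and $Z^*$, the corresponding set of profiles lies in $M^*$. The next update therefore keeps $P^*$ and $Z^*$. Hence $P=P^*$, $Z=Z^*$, $M=M^*$ and $W=W^*$.

**Almost every game.** If $P^*=A$, every equilibrium of $G$ pays $\tilde v$. Then $P=A$ and $W=0$, so $G$ is liquid. We show that the games with some $i\notin P^*$ and some $j\in P^*$ form a null set.

For $a\in S_i$, let $G[a]$ be the game among the other players when $i$ plays $a$. Play $a$ with any equilibrium of $G[a]$. Follow it by many copies of an equilibrium that gives $i$ more than their minmax, and hold $i$ to their minmax if they did not play $a$. This is an equilibrium, so every equilibrium of $G[a]$ pays $\tilde v_j$ to $j$.

Thus, for $a\ne a'$, the games $G[a]$ and $G[a']$ have equilibria with the same payoff to $j$. This is a closed condition. Almost every finite game has finitely many equilibria [Wil71]. When $G[a]$ and $G[a']$ both do, the condition holds for only finitely many values of a constant added to $j$'s payoffs in $G[a]$. Fubini's theorem concludes the proof. ∎

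## C Tools for sufficient conditions

A **plan** of length $N$ assigns a move to the empty history and, recursively, to each history of length less than $N$ that stays in the supports of the assigned profiles. We call the histories that stay in the supports its **paths**. Given $p\in V$ and $z_0\in W$, the **debt** along a path evolves by
$$z_{t+1}=z_t+p-g(s)\in W,$$
where $g$ is the current booking and $s$ is the outcome. Unless stated otherwise, $z_0=0$.

A **threat** against $i$ is a sequence of mixed profiles $\alpha^1,\alpha^2,\dots$ with $\sum_{t\le l}\bar u_i(\alpha^t)\le lp_i+O(1)$ for all $l$.

### C.1 From plans to equilibria

**Lemma C.1.** *Let $G$ be liquid. Fix $p\in V$ and a threat against each $i\notin P$. There is a constant $C$ with the following property.*

*Let $D\ge1$, and take a plan of length $N$ such that, on all paths, $|z_N|\le D$ and every coordinate of every $z_t$ is at least $-D$. If $P=\emptyset$, assume also that $z_N=0$ on all paths. Then for every integer $K\ge CD$, the game $G^{N+K}$ has an equilibrium with payoff $Np+z_0+O(K)$. Along any history, its first $N$ stage profiles are those along an initial part of a path, followed by an initial part of a threat.*

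*Proof.* Take $y\in E_K$ from Definition 2.3. The players follow the plan, and then play an equilibrium of $G^K$ with payoff $y+z_N$. If a pinned player leaves their support, play continues as if they had used a fixed action in it. If a player $i\notin P$ does so (the least such $i$, if there are several), the threat against $i$ is played until round $N$. Player $i$ is then held to their minmax for $K$ rounds. Deviations during a punishment are ignored.

For a path $h$ of length $t$, let $X(h)=y+(N-t)p+z_t$. Then $X(h)-X(h\cdot s)=g(s)$. So $X$ satisfies (1) and is the continuation payoff. We show by backward induction that no player $i$ can get more than $X_i(h)$ from $h$. This holds at $t=N$. For $t<N$ there are three cases.

- An action in the support yields at most $X_i(h)$, by (1).
- If $i\in P$, then $X_i(h)=(N-t+K)\tilde v_i$ on every path. No action earns more than $\tilde v_i$ against an admissible profile, so no action yields more than $X_i(h)$.
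- If $i\notin P$, leaving the support yields at most $(N-t)p_i+K\tilde v_i+O(1)$. But $X_i(h)\ge(N-t)p_i+K\tilde v_i+cK-D$, which is larger when $C$ is large. ∎

**Lemma C.2.** *If $|P|\le1$ and $p\in\operatorname{conv}u(M)$, then for every $N$ there are a plan of pure profiles and a $z_0$ such that $z_N=0$ and all debts are $O(1)$.*

*Proof.* A pure profile is admissible as soon as the pinned players best respond in it. So if $P=\emptyset$, all pure profiles are admissible. If $P=\{j\}$, a pure profile maximizing $u_j$ is admissible, so $\max u_j=\tilde v_j$. Every pure profile in the support of some $\alpha\in M$ must then attain this maximum, and so is admissible.

In both cases $p$ is a mixture of payoffs of pure admissible profiles. Schedule these by Lemma A.3, book $g(s)=u(s)$, and choose $z_0$ so that $z_N=0$. ∎

### C.2 Keeping the debt small

The next lemma is the core of the upper bound.

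**Lemma C.3.** *Let $M'\subseteq M$ and $p\in V$. Suppose that for every $\lambda\in W$, some $\alpha\in M'$ has $k(\alpha,\lambda)\ge\lambda\cdot p$. Then for every $N$ there is a plan of length $N$, with profiles in $M'$, such that $|z_t|=O(N^{2/3})$ at all times on all paths. Each move depends only on the current debt, and each booking depends only on the numbers $d_i(s_i)$.*

*Proof.* Write $\Delta(s)=p-g(s)$ for the change in the debt. For each $i\notin Z$, fix an orthonormal basis $F_i$ of the orthogonal complement of $e_i$ in $W$. By Lemma A.2, we can also fix two moves with profiles in $M'$: one with $e_i\cdot\Delta(s)\le0$ for all $s$, and one with $-e_i\cdot\Delta(s)\le0$ for all $s$.

Let $\rho\ge1$ be a parameter. No constant below depends on it. The function $\chi(x)=\rho|x|-\ln(1+\rho|x|)$ is nonnegative and twice continuously differentiable, with $\chi''(x)=(|x|+1/\rho)^{-2}$. Define
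$$\psi(\lambda)=\rho|\lambda|^2+\rho\sum_{i\notin Z}\sum_{f\in F_i}\chi(\lambda\cdot f),\qquad \Phi(z)=\max_{\lambda\in W,\ |\lambda|\le1}\big[\lambda\cdot z-\psi(\lambda)\big].$$
On the unit ball, $0\le\psi\le2m^2\rho^2$. Therefore
$$\Phi(0)=0\qquad\text{and}\qquad|z|\le\Phi(z)+2m^2\rho^2.\tag{4}$$

Let $z$ be the current debt and let $\lambda$ attain $\Phi(z)$. Put $B(\lambda')=\psi(\lambda')-\psi(\lambda)-\nabla\psi(\lambda)\cdot(\lambda'-\lambda)$. Since $\chi$ is convex, $B(\lambda')\ge\rho|\lambda'-\lambda|^2$. Optimality of $\lambda$ gives $(z-\nabla\psi(\lambda))\cdot(\lambda'-\lambda)\le0$ on the unit ball, so
$$\Phi(z+\Delta)-\Phi(z)\le\max_{|\lambda'|\le1}\big[\lambda'\cdot\Delta-B(\lambda')\big].\tag{5}$$
We choose a move for which the right side is $O(1/\rho)$ for every outcome.

*Case 1: for some $i\notin Z$, we have $|\lambda\cdot f|\le1/\rho$ for all $f\in F_i$.* Then $\lambda$ is within $\sqrt m/\rho$ of a multiple $\lambda_0$ of $e_i$. One of the two fixed moves has $\lambda_0\cdot\Delta\le0$ for every outcome. For that move,
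$$\lambda'\cdot\Delta-B(\lambda')\le|\Delta|\Big(|\lambda'-\lambda|+\frac{\sqrt m}\rho\Big)-\rho|\lambda'-\lambda|^2\le\frac{|\Delta|^2/4+\sqrt m\,|\Delta|}{\rho}.$$
There are finitely many fixed moves, so this is $O(1/\rho)$.

*Case 2: for each $i\notin Z$, some $f_i\in F_i$ has $|\lambda\cdot f_i|>1/\rho$.* Choose $\alpha\in M'$ with $\lambda\cdot u(\alpha)\ge\lambda\cdot p$, and set
$$w^i=\frac1{|e_i|^2}\Big(e_i-\frac{\lambda\cdot e_i}{\lambda\cdot f_i}f_i\Big),\qquad g(s)=u(\alpha)+\sum_{i\notin Z}d_i(s_i)w^i.$$
We have $w^i_i=1$ and $\lambda\cdot w^i=0$. So $g$ is a booking and $\lambda\cdot\Delta\le0$. Put
$$\xi_i=\frac{|(\lambda'-\lambda)\cdot f_i|}{2|\lambda\cdot f_i|}.$$
For a constant $C$, we then have
$$\lambda'\cdot\Delta\le(\lambda'-\lambda)\cdot\Delta\le C|\lambda'-\lambda|+C\sum_{i\notin Z}\xi_i.$$

If $|x|\ge1/\rho$, then $\chi''(x+t)\ge(2|x|+|t|)^{-2}$. With $\xi=|x'-x|/(2|x|)$, Taylor's formula gives
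$$\chi(x')-\chi(x)-\chi'(x)(x'-x)\ge\int_0^{|x'-x|}\frac{|x'-x|-t}{(2|x|+t)^2}\,dt=\xi-\ln(1+\xi)\ge\frac{\min(\xi,\xi^2)}4.$$
Hence
$$B(\lambda')\ge\rho|\lambda'-\lambda|^2+\frac\rho4\sum_{i\notin Z}\min(\xi_i,\xi_i^2).$$
If $\rho\ge4C$, then $C\xi-\frac\rho4\min(\xi,\xi^2)\le C^2/\rho$ for all $\xi\ge0$. The right side of (5) is therefore at most $(m+1)C^2/\rho$.

Summing (5) over the rounds and using (4) gives $|z_t|=O(N/\rho+\rho^2)$ for $t\le N$. Take $\rho=\max(N^{1/3},4C)$. ∎

## D Linear rates proof

*Proof of Theorem 3.1.* **Necessity.** By Lemma A.1, $x/n\in V$. By Lemmas A.1 and A.2, every on-path history $h$ has an on-path child with $\lambda\cdot(x(h)-x(h\cdot s))\le k(\sigma(h),\lambda)$. Follow such children from the root, and let $\alpha^1,\dots,\alpha^n$ be the profiles met. Then
$$\lambda\cdot x-\mu\cdot\mathcal H(\sigma)\le\sum_t\big[k(\alpha^t,\lambda)-\mu\cdot\mathcal H(\alpha^t)\big],$$
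which gives (2).

For (3), let player $i$ deviate to a stage best response after every history. The resulting payoff is an average, over histories, of $\sum_t\bar u_i(\sigma(h_t))$. Each such sum is at least $n$ times the right side of (3), minus $\mu\cdot\mathcal H(\sigma)$. The deviation is not profitable, so (3) holds.

**Sufficiency.** Let $(p,r)\in\mathcal C$. We first build threats. The vector $(p_i,r)$ dominates a convex combination of vectors $(\bar u_i(\alpha),\mathcal H(\alpha))$. Otherwise, separation gives $(\mu_0,\mu)\ge0$ with
$$\mu_0p_i+\mu\cdot r<\min_\alpha\big[\mu_0\bar u_i(\alpha)+\mu\cdot\mathcal H(\alpha)\big].$$
Pure profiles rule out $\mu_0=0$, and (3) rules out $\mu_0>0$. Lemma A.3 now gives a threat whose first $l$ rounds use entropy at most $lr+O(1)$.

Taking $\mu=0$ in (2) and separating within $V$ shows that $p\in\operatorname{conv}u(M)$. If $P=\emptyset$, Lemmas C.2 and C.1 finish the proof. Assume $P\ne\emptyset$.

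For a move, let $\Gamma(s)=(p-g(s),\mathcal H(\alpha)-r)$. By (2) and Lemma A.2, each unit vector $\nu\in W\times\mathbb R_+^m$ has a move with $\nu\cdot\Gamma(s)\le0$ for all $s$. Fix $\varepsilon>0$. By compactness, finitely many moves suffice to ensure $\nu\cdot\Gamma(s)\le\varepsilon$. Let $C_\varepsilon$ bound $|\Gamma|$ for these moves.

Let $(z_t,\zeta_t)$ be the sum of the first $t$ values of $\Gamma$. Let $\nu_t=(z_t,\zeta_t^+)$, which is this sum minus its projection on $\{0\}\times\mathbb R_-^m$. Play the move for the direction of $\nu_t$, or any of the moves if $\nu_t=0$. Then
$$|\nu_{t+1}|^2\le|\nu_t+\Gamma|^2\le|\nu_t|^2+2\varepsilon|\nu_t|+C_\varepsilon^2.$$
Summing gives $\max_{t\le n}|\nu_t|\le2\varepsilon n+C_\varepsilon\sqrt n$ on every path.

Letting $\varepsilon$ tend to zero slowly with $n$, we get plans with $|\nu_t|\le D$, where $1\le D=o(n)$. Apply Lemma C.1 with $K=\lceil CD\rceil$ to the first $N=n-K$ rounds. The payoff is $np+O(D)$, and the entropy along any history is at most $nr+O(D)$. ∎

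## E Sublinear randomness proofs

*Proof of Theorem 4.1.* (1) Take equilibria whose average payoffs tend to $p$ and in which the entropy of $T$ per round tends to zero. Apply (2) with $\mu$ equal to $l$ times the indicator vector of $T$, and pass to the limit. For each $\lambda$ and $l$, this gives $\alpha^l\in M$ with
$$k(\alpha^l,\lambda)-l\sum_{i\in T}\mathcal H_i(\alpha^l)\ge\lambda\cdot p.$$
The score is bounded, so any limit point $\alpha$ as $l\to\infty$ is $T$-pure. Upper semicontinuity gives $k(\alpha,\lambda)\ge\lambda\cdot p$. The same argument applied to (3) gives $p_i\ge v_{T,i}$. Thus $p\in Q_T$.

Average payoffs are bounded. So if $Q_T=\emptyset$, then $\inf_nH_T(n)/n>0$. The bound $H_T(n)=O(n)$ is trivial.

(2) Repeating a $T$-pure profile that attains $v_{T,i}$ is a threat against $i$, and it costs $T$ no entropy. Separation shows that $p\in\operatorname{conv}u(M)$. If $P=\emptyset$, use Lemmas C.2 and C.1.

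Otherwise, apply Lemma C.3 to the $T$-pure admissible profiles. It gives a plan of length $n$ with debts at most $D=O(n^{2/3})$. Apply Lemma C.1 with $K=\lceil CD\rceil$ to its first $n-K$ rounds. Along any history, the players in $T$ mix only in the last $K$ rounds. ∎

*Proof of Proposition 4.3.* It suffices to use a plan with bounded debts in the proof above. If $|P|\le1$, Lemma C.2 gives one. If $W=0$, every booking equals $p$. If $\dim W=1$, Lemma A.2 gives two $T$-pure moves, one that never raises the debt and one that never lowers it. Always using the one that pushes towards zero keeps the debt bounded.

With three players, $|P|\ge2$ implies $\dim W\le1$. The remaining claims follow from Proposition 2.4. ∎

## F Intermediate rates proofs

Throughout, $T=\{1\}$ and $\mathsf h$ is the binary entropy function.

### F.1 Admissible profiles

**Lemma F.1.** *In $G_0$ and $G_\gamma$, we have $\tilde v=v_T=(0,0,-1,0)$, $P=Z=\{1,2\}$ and $V=W=\{0\}^2\times\mathbb R^2$. Every admissible profile is of one of two kinds.*

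- ***Pennies.*** *Players 1 and 2 play fair coins. The payoffs of players 3 and 4 lie in $[-1,1]$.*
- ***Work.*** *Player 1 passes, player 2 works, player 4 is in, and $\mathbb Ea=0$. For some $\eta\in[0,1]$, the subsidy $\delta=(\mathbb E\varsigma_3,\mathbb E\varsigma_4)$ lies in $[-\eta,\eta]^2$ and $\mathbb Eq'=\eta^\gamma/2$. In $G_0$ we set $\eta=0$ and $\delta=0$.*

*Every mean-zero law of $a$, together with any such $\eta$ and $\delta$, occurs in an admissible work profile where player 1 uses entropy $\mathsf h(\eta^\gamma/2)$, or zero in $G_0$.*

*Proof.* Suppose players 1 and 2 both best respond. The table and the side payment $\kappa(q-q')$ involve separate components of their actions, so they best respond in each separately.

In the side payment, each of them can secure $0$. Player 2 would gain if $\mathbb Eq'\ne\mathbb Eq$, so $\mathbb Eq'=\mathbb Eq$. Conversely, this equality and a uniform $\kappa$ are mutual best responses.

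In the table, each of them secures $0$ with a fair coin. Suppose player 2 works with positive probability. Work must then pay at least $0$, so player 1 surely passes. Passing must pay at least $0$, so player 2 surely works. Passing and working are mutual best responses exactly when every test has expectation at most $0$. If instead player 2 never works, player 1 uses only coins, and both coins must be fair.

The tests of $G_0$ say that $\mathbb Ea=0$ and that player 4 is in. Put $t=\mathbb Eo$. Since players 2 and 3 mix independently, the other tests say that $\mathbb Eb_l=t^l$, $\mathbb Eq=t^J/2$ and $|\mathbb E\varsigma_i|\le t^{J'}$. Setting $\eta=t^{J'}$ gives the description of work profiles and its converse.

Players 1 and 2 get $0$ in all these profiles, some of which are $T$-pure. Player 3 secures $-1$ with $a=1$, and is held to it by *out*. Player 4 secures $0$ with *out*, and is held to it by unsubsidized work with $a=0$. This gives the minmax values, and shows that players 1 and 2 are never removed in Definition 2.2.

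Pennies with $a=1$ and *in* is an equilibrium of the stage game with payoff $(0,0,1,1)$. So players 3 and 4 leave $P$. Pennies with any pure actions of players 3 and 4 is then admissible. It gives them the payoffs $(1,1)$, $(-1,1)$ and $(-1,0)$, among others, which determines $Z$ and $V$. ∎

### F.2 Lower bounds

Fix an equilibrium of the $n$-round game. By Lemma A.1, each on-path history $h$ prescribes pennies or work. Give it the weight $\omega(h)=1$ for pennies and $\omega(h)=\eta$ for work. Let $L-1$ be the largest total weight along an on-path play.

**Lemma F.2.** *$n\le16L^{3/2}$.*

*Proof.* We first bound the continuation payoffs. At each on-path $h$, player 3 uses some action with expected stage payoff at most $\omega(h)$, and some action with expected stage payoff at least $-\omega(h)$. In a work round this is because $\mathbb Ea=0$. Player 4's expected stage payoff is at most $\omega(h)$, and $\tilde v_4=0$. Backward induction with (1) gives
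$$|x_3(h)|\le L,\qquad0\le x_4(h)\le L.$$

Put $\theta=L^{-1/2}\le1$ and define
$$Y(h)=2L-x_4(h)\in[L,2L],\qquad R(h)=\frac{\exp(\theta x_3(h))}{Y(h)}.$$
Consider a work round, and let $\tau=\mathbb P(a\ne0)$ and $\omega=\omega(h)$. By (1), $\mathbb E[x_3(h\cdot s)\mid s_3]=x_3(h)-a-\delta_3$. Jensen's inequality gives
$$\mathbb E\exp(\theta x_3(h\cdot s))\ge\exp\big(\theta x_3(h)-\theta\omega\big)(1-\tau+\tau\cosh\theta)\ge\exp\Big(\theta x_3(h)-\theta\omega+\frac\tau{4L}\Big),$$
where we used $1+\tau\theta^2/2\ge\exp(\tau\theta^2/4)$. Player 4's expected stage payoff is $\tau-1+\delta_4$, so
$$\mathbb E\,Y(h\cdot s)=Y(h)-(1-\tau)+\delta_4\le Y(h)\exp\Big(-\frac{1-\tau}{2L}+\frac\omega L\Big).$$
For some outcome $s$ in the support, $R(h\cdot s)$ is at least the ratio of these two expectations. Since $1/L\le\theta$, this outcome satisfies
$$\ln R(h\cdot s)\ge\ln R(h)+\frac1{4L}-3\theta\omega(h).\tag{6}$$

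In a pennies round, the first expectation is at least $\exp(\theta x_3(h)-\theta)$ and the second is at most $Y(h)\exp(1/L)$. Here $\omega(h)=1$, so some outcome again satisfies (6).

Follow such outcomes from the root. At the root, $\ln R\ge-\theta L-\ln(2L)$. At the end of the game, $\ln R=-\ln(2L)$. Summing (6) gives $n/(4L)-3\theta L\le\theta L$, which is the claim. ∎

*Proof of the lower bounds in Theorem 5.1.* For large $n$, Lemma F.2 gives an on-path play of total weight at least $n^{2/3}/8$. In $G_0$, this weight counts the pennies rounds, and each costs player 1 at least one bit.

In $G_\gamma$, a round of weight $\omega>0$ costs player 1 at least
$$\mathsf h(\omega^\gamma/2)\ge\tfrac12\,\omega\,\phi(\omega),\qquad\text{where }\phi(\omega)=\omega^{\gamma-1}\log_2(2/\omega).$$
Let $\omega_0=n^{-1/3}/16$. The rounds of weight at least $\omega_0$ have total weight at least $n^{2/3}/16$. The derivative of $\phi$ changes sign at most once, from positive to negative. So on $[\omega_0,1]$ we have $\phi\ge\min(\phi(\omega_0),1)$, which equals $\phi(\omega_0)$ for large $n$. The entropy along this play is therefore
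$$\Omega\big(n^{2/3}\phi(\omega_0)\big)=\Omega\big(n^{1-\gamma/3}\log n\big).$$
The play is on-path, so both bounds hold for effective entropy. ∎

### F.3 Upper bounds

*Proof of the upper bounds in Theorem 5.1.* The games have cheap talk, so they are liquid. We identify $W$ with the plane of coordinates 3 and 4.

Let $\alpha^0$ and $\alpha^1$ be $T$-pure work profiles with $\eta=0$, where $a=0$ in $\alpha^0$ and $a$ is uniform on $\{\pm1\}$ in $\alpha^1$. Their payoffs are $(0,-1)$ and $(0,0)$. On their supports, $d_3(s_3)=a$ and all other $d_i$ vanish. If $\lambda_4\ne0$, then $3\notin I(\lambda)$ and $k(\alpha^1,\lambda)=0$. If $\lambda_4=0$, then $k(\alpha^0,\lambda)=0$. Hence $0\in Q_T$, and Theorem 4.1 gives the bound for $G_0$.

In $G_\gamma$ we pay the debts with subsidies. Lemma C.3, with $p=0$ and $M'=\{\alpha^0,\alpha^1\}$, gives for each $l$ a plan of length $2^l$ with debts at most $D_l=C2^{2l/3}$. Its bookings depend only on $a$.

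Such a plan can be run with a constant subsidy $\delta\in[-\eta,\eta]^2$. Replace each profile by the work profile of Lemma F.1 with the same law of $a$ and with parameters $\eta$ and $\delta$. Replace each booking $g$ by $g+\delta$, which is a booking for the new profile. Choose the moves from the past values of $a$, as before. If the debt starts at $z$, then after $t$ rounds it is within $D_l$ of $z-t\delta$.

Let $\eta_l=4D_l/2^l=4C2^{-l/3}$, and fix $l_0$ with $\eta_{l_0}\le1$. Put $z^*_l=(4D_l,4D_l)$ and $l_1=\lceil\log_2n\rceil$. Start with debt $z_0=z^*_{l_1}$, and play blocks of length $2^l$ for $l=l_1,l_1-1,\dots,l_0$. If block $l$ starts with debt $z$, run it with
$$\eta=\eta_l,\qquad\delta=(z-z^*_{l-1})/2^l.$$

We claim that block $l$ starts within $D_{l+1}\le2D_l$ of $z_l^*$. This holds for the first block. If it holds for block $l$, the coordinates of both $z$ and $z^*_{l-1}$ lie in $[2D_l,6D_l]$. So $\delta\in[-\eta_l,\eta_l]^2$, the debt stays nonnegative during the block, and it ends within $D_l$ of $z^*_{l-1}$. This proves the claim, and shows that the final debt is $O(1)$.

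Since $v_T\le0$, there are $T$-pure threats for $p=0$. Lemma C.1 therefore applies with $K=O(1)$. It gives an equilibrium with at least $n$ rounds in which player 1 uses entropy at most
$$O(1)+\sum_{l=l_0}^{l_1}2^l\,\mathsf h(\eta_l^\gamma/2)=O\Big(\sum_{l\le l_1}l\,2^{l(1-\gamma/3)}\Big)=O\big(n^{1-\gamma/3}\log n\big).$$
As $H_T$ is nondecreasing, this bounds $H_T(n)$. Effective entropy is at most total entropy, so the bounds hold for it too. ∎
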